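# Approximate Belief Propagation on Chains and Trees: Sharp Limits on the Average Effect of Message Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ihler, Fisher and Willsky proposed a heuristic average-case analysis of message errors in belief propagation (BP), in which errors add at each node and shrink by a factor $1-\gamma$ along an edge of mixing rate $\gamma$. We determine how much of this picture can be made rigorous for finite-state chains and trees, with observations drawn from the model and errors measured in total variation.

On chains with mixing rate at least $\gamma\le1/8$ and an error of at most $\delta$ per message, the largest possible expected belief error is, up to absolute constants,
$$\min\{1,\ (\delta/\gamma)\log^*(1/\gamma)+\delta^2/\gamma^3\},$$
where $\log^*$ is the iterated logarithm. The bound is uniform in the length of the chain, the number of states and the observation model. The worst-case time for an exact filter to forget a wrong prior is of order $\gamma^{-1}\log^*(1/\gamma)$.

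On trees, the heuristic predicts stability when the factors $1-\gamma$ entering each node sum to less than one. For bounded degrees and potentials we prove stability below one half, and we construct unstable four-state models at every larger value.

**Keywords:** belief propagation, message errors, filter stability, mixing rate, lower bounds

## 1. Introduction

Implementations of belief propagation often prune, round or compress their messages. Ihler et al. (2005) bounded the effect of such changes using the dynamic range of the error. This measure becomes infinite once a single unlikely state is discarded. They therefore also proposed an average-case analysis, based on the Kullback–Leibler (KL) divergence and the mixing rate of each edge. They presented its conclusion, their Approximation 23, as an estimate without a guarantee, and suggested that other error measures might give further bounds. We ask what the mixing rate can guarantee.

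The question is already nontrivial on a chain, where BP is the filter of a hidden Markov model. Boyen and Koller (1998) bound the expected KL error by $\delta/\gamma$ if each approximation increases the divergence *from the exact belief* by at most $\delta$. That hypothesis involves the belief we are unable to compute. Time-uniform bounds in terms of local errors are known under two-sided mixing conditions, which play the role of a finite dynamic range (Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004). Under weaker conditions there are asymptotic forgetting rates for the exact filter (Chigansky and Liptser, 2004) and qualitative consistency results for approximate ones (van Handel, 2009).

The closest result to ours is that of McDonald and Yüksel (2020). For an arbitrary observation model, they show that an exact update multiplies the expected total variation error by at most $2(1-\gamma)$. This is a contraction when $\gamma>1/2$. We obtain a bound for every $\gamma>0$, with examples that match it up to a constant.

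For trees, previous work includes the effects of finite message alphabets (Jain et al., 2019) and corrupted leaves (Hopkins and Li, 2024) in binary broadcast models. Our concern is the threshold that holds across all models with given mixing rates.

Section 2 fixes notation and Section 3 states the results. Section 4 develops a one-sided error measure, which Section 5 applies to chains. Section 6 gives the matching examples, and Section 7 treats trees.

## 2. Graphical Models

All variables take finitely many values, and logarithms are natural. We write $|v|_1$ for the $\ell_1$ norm and $\|\mu-\nu\|=\frac12|\mu-\nu|_1$ for total variation. The number $\log^*x$ counts the applications of $\log$ needed to bring $x$ to at most $1$. The *mixing rate* of a stochastic matrix $K$ is
$$\gamma(K)=\min_{a,b}\sum_x\min\{K(a,x),K(b,x)\}.$$
It satisfies $\|\mu K-\nu K\|\le(1-\gamma(K))\|\mu-\nu\|$ (Dobrushin, 1956).

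### 2.1 Belief Propagation

A *chain* has hidden states $x_0,x_1,\dots$, an initial law $M_0$ and transition matrices $K_t$. The observation $y_t$ has conditional law $g_t(x_t,\cdot)$. For a distribution $\mu$ of $x_{t-1}$, put
$$\mu[y]=\sum_x(\mu K_t)(x)g_t(x,y),\qquad \mu^y(x)=\frac{(\mu K_t)(x)g_t(x,y)}{\mu[y]}.$$
The belief $M_t=p(x_t\mid y_1,\dots,y_t)$ obeys $M_t=M_{t-1}^{y_t}$.

On a rooted *tree*, the hidden states form a Markov field with positive single-node marginals, and each node has a local observation. Let $\mathbf y_v$ denote the observations in the subtree of $v$, and let $\psi_{uv}=p(x_u,x_v)/(p(x_u)p(x_v))$. The beliefs $M_v=p(x_v\mid\mathbf y_v)$ obey
$$M_v(x)\propto p(x_v=x)\,g_v(x,y_v)\prod_um_u(x),\qquad m_u(x)=\sum_{x_u}\psi_{uv}(x_u,x)M_u(x_u),\tag{1}$$
where $u$ ranges over the children of $v$. Here $m_u(x)=p(\mathbf y_u\mid x_v=x)/p(\mathbf y_u)$.

### 2.2 Message Approximations

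A *$\delta$-approximation* on a chain assigns a distribution $\hat M_t$ to every sequence $y_1,\dots,y_t$, subject to
$$\|\hat M_t-\hat M_{t-1}^{y_t}\|\le\delta.\tag{2}$$
If $\hat M_{t-1}[y_t]=0$, then $\hat M_t$ may be arbitrary. The algorithm itself can check condition (2). For example, it holds if states of total mass at most $\delta$ are deleted after each update.

On a tree, we similarly require $\hat M_v$ to be a function of $\mathbf y_v$ within $\delta$ of the result of applying (1) to the $\hat M_u$, whenever that result is defined.

## 3. Overview of Results

Let $\Delta(\delta,\gamma)$ be the supremum of $E\|M_t-\hat M_t\|$ over all times, all chains whose transition matrices have mixing rate at least $\gamma$, and all $\delta$-approximations with $\hat M_0=M_0$. If errors simply added and contracted, as they do without observations, we would have $\Delta\le\delta/\gamma$.

**Theorem 1 (Error on chains).** *For $0<\gamma\le1/8$ and $0<\delta\le1$, up to absolute constant factors,*
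$$\Delta(\delta,\gamma)\asymp\min\left\{1,\ \frac{\delta}{\gamma}\log^*\frac1\gamma+\frac{\delta^2}{\gamma^3}\right\}.\tag{3}$$
*The lower bound holds for time-homogeneous chains.*

Thus no bound $C\delta/\gamma$ holds, even in the limit of small errors. Moreover, the accuracy needed to guarantee a small constant belief error is of order $\gamma^{3/2}$ rather than $\gamma$. For $\gamma>1/8$, monotonicity gives $\Delta=O(\delta)$.

The iterated logarithm is already present in exact BP.

**Theorem 2 (Forgetting time).** *Let $0<\gamma\le1/8$ and $\delta=0$. There is an integer $T=O(\gamma^{-1}\log^*(1/\gamma))$ such that, for every chain with mixing rates at least $\gamma$ and every $\hat M_0$,*
$$E\|M_t-\hat M_t\|\le2^{-\lfloor t/T\rfloor}.$$
*For some such chain and some $\hat M_0$, the expected error is at least $3/8$ at a time $t=\Omega(\gamma^{-1}\log^*(1/\gamma))$.*

On a tree, let $\gamma_u$ be the mixing rate of $p(x_v\mid x_u)$, where $v$ is the parent of $u$, and put
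$$\lambda=\max_v\sum_{u\text{ child of }v}(1-\gamma_u).$$
Approximation 23 of Ihler et al. (2005) predicts stability whenever $\lambda<1$.

**Theorem 3 (Threshold on trees).**

*(a) Suppose $\lambda<1/2$, each node has at most $d$ children, and all $\psi_{uv}\le\Psi$. Then every $\delta$-approximation satisfies $E\|M_v-\hat M_v\|\le C(\lambda,d,\Psi)\,\delta$ at every node.*

*(b) For every $\lambda>1/2$ there are $d$, $c>0$, and a homogeneous four-state model on the $d$-ary tree, with positive pairwise potentials and this value of $\lambda$, having the following property. For every $\delta>0$, some $\delta$-approximation that errs only at the leaves has expected root error at least $c$ at all sufficiently large depths.*

## 4. A One-Sided Error Measure

Throughout Sections 4 and 5, fix a chain with mixing rates at least $\gamma\le1/8$ and a $\delta$-approximation.

We need to follow the approximation after it has gone wrong. A *start* consists of a time $s$, observations $y_1,\dots,y_s$, and an arbitrary distribution $\rho_s$. From a start, we draw $x_s\sim\rho_s$ and run the model forward, writing $\rho_t$ for the resulting posterior of $x_t$. Our estimates hold for all starts, and we usually relabel $s$ as $0$.

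### 4.1 Ratio and Excess

A belief is slow to recover when it gives far too little weight to the true state. We therefore keep only one side of the dynamic range, together with a relaxation of it:
$$r_t=\max_{x:\rho_t(x)>0}\frac{\rho_t(x)}{\hat M_t(x)}\in[1,\infty],\qquad U_t(z)=\sum_x\big(\rho_t(x)-z\hat M_t(x)\big)_+ .$$
The *excess* $U_t(z)$ is the hockey-stick divergence. It is nonincreasing in $z\ge0$, lies in $[0,1]$, is at least $1-z$, and vanishes for $z\ge r_t$.

To pass from small excess to a bounded ratio, we use side information, in the spirit of Markov chain splitting (Nummelin, 1978). Given a decomposition $\rho_t=\sum_i\nu_i$ into nonnegative vectors, a *query* reveals an index $i$ drawn with probability $\nu_i(x_t)/\rho_t(x_t)$. Outcome $i$ has probability $|\nu_i|_1$ and replaces $\rho_t$ by $\nu_i/|\nu_i|_1$.

Queries exist only in the analysis, and change neither the chain nor $\hat M$. From now on, $\rho_t$ is conditioned on the observations and all query outcomes so far, which generate $\mathcal F_t$. By the Markov property, the situation at a finite stopping time is again a start.

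A *test at level $z$* is the query with two parts, the first being $\nu_1=\min\{\rho_t,z\hat M_t\}$.

**Lemma 4.** *After a test at a stopping time $t$ and an $\mathcal F_t$-measurable level $z$, the new ratio $r$ satisfies, for all $b>0$,*
$$P(r\le b)\ge1-E\,U_t(z)-E[z]/b.$$

*Proof.* Outcome 1 has conditional probability $|\nu_1|_1=1-U_t(z)$ and gives $r\le z/|\nu_1|_1$. Hence $E[r;\text{outcome }1]\le E[z]$. Apply Markov's inequality. □

### 4.2 Contraction and Accumulation

The excess contracts provided that its level moves with the likelihood ratio
$$\ell_t=\hat M_{t-1}[y_t]/\rho_{t-1}[y_t].$$
Note that $E[\ell_t\mid\mathcal F_{t-1}]\le1$.

**Lemma 5.** *For $\mathcal F_{t-1}$-measurable $z\ge0$, before any query at time $t$,*
$$E[U_t(z\ell_t)\mid\mathcal F_{t-1}]\le(1-\gamma\mathbf 1\{z\ge1\})\,U_{t-1}(z)+\delta z.$$

*Proof.* Let $v=\rho_{t-1}-z\hat M_{t-1}$. Its positive and negative parts have masses $U=U_{t-1}(z)$ and $U+z-1$. The mass of $(vK_t)_+$ is always at most $U$. If $z\ge1$, choose $0\le v'\le v_-$ of mass $U$. Then $(vK_t)_+\le(v_+K_t-v'K_t)_+$, which has mass at most $(1-\gamma)U$. This step is a case of the contraction of $f$-divergences (Cohen et al., 1993).

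For each possible observation $y$,
$$\rho_{t-1}[y]\,\big(\rho_{t-1}^y-z\ell_t\hat M_{t-1}^y\big)=g_t(\cdot,y)\,(vK_t),$$
where the subtracted term is zero if $\ell_t=0$. Take positive parts and sum over states and observations. Finally, replacing $\hat M_{t-1}^y$ by $\hat M_t$ increases the excess by at most $z\ell_t\delta$. □

Suppose that $r_0\le X<\infty$ and no queries are made. Put $Z_t=X\ell_1\cdots\ell_t$. Then $U_0(Z_0)=0$ and $EZ_t\le X$, so Lemma 5 gives
$$E\,U_\sigma(Z_\sigma)\le n\delta X\qquad\text{for every stopping time }\sigma\le n.\tag{4}$$

Over a finite horizon, errors accumulate at most linearly.

**Lemma 6.** *If $\rho_0=\hat M_0$ and no queries are made, then $E\|\rho_n-\hat M_n\|\le2n\delta$.*

*Proof.* Let $P_t$ be the law of $(y_1,\dots,y_t,x_t)$, and let $Q_t=\hat M_t(x_t)\prod_{i\le t}\hat M_{i-1}[y_i]$. At each step both laws pass through the same Markov kernel, after which $Q$ is changed by at most $\delta$. Thus $\|P_n-Q_n\|\le n\delta$. Replacing the observation marginal of $Q_n$ by that of $P_n$ costs at most another $n\delta$. The distance from $P_n$ to the resulting law is $E\|\rho_n-\hat M_n\|$. □

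## 5. Applying the One-Sided Measure to Chains

We show that queries can reduce the ratio to a constant, from any start, in expected time $O(\Theta)$, where
$$\Theta=\frac{\log^*(1/\gamma)}\gamma+\frac\delta{\gamma^3}.$$
In Sections 5.1 and 5.2, assume $\delta^2\le10^{-14}\gamma^3$. Set
$$R=\min\{4/\gamma,\ 10^{-4}\gamma/\delta\},$$
with $R=4/\gamma$ when $\delta=0$.

### 5.1 Replacing a Ratio by Its Logarithm

The main step takes $O(1/\gamma)$ time, whatever the size of the ratio.

**Lemma 7.** *Suppose $r_0\le X<\infty$. Let $n=\lceil4/\gamma\rceil$ and $L=1+\log(2X)$. There is a query at time $n$, with outcome $I\in\{1,2,3\}$ and new ratio $r$, such that*
$$P(I\ne1)\le e^{-4}+4n\delta X,\qquad P(I=3)\le n\delta X,$$
$$E[r;I=1]\le L,\qquad E[r;I=2]\le X.$$

*Proof.* Let $\sigma$ be the first time that $Z_t<1/2$. Since $U_t(z)\ge1-z$, applying (4) at $\min\{\sigma,n\}$ gives $P(\sigma\le n)\le2n\delta X$.

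Define a second level by
$$W_0=1,\qquad W_t=\max\{1,W_{t-1}\ell_t\}.$$
This is the cumulative-sum recursion of Page (1954). For $t<\sigma$ we have $Z_t/W_t=\min_{i\le t}Z_i\ge1/2$. We control $W_t$ by a potential of the type used by Azéma and Yor (1979):
$$V_t=W_t+\log(2Z_t/W_t)\quad(t<\sigma),\qquad V_t=0\quad(t\ge\sigma).$$
On the event $t-1<\sigma$,
$$V_t\le W_{t-1}\ell_t+\log(2Z_{t-1}/W_{t-1}).$$
Indeed, the right side is nonnegative, which covers $t=\sigma$. For $t<\sigma$, there is equality if $W_{t-1}\ell_t\ge1$, and otherwise we use $1+\log a\le a$. Hence $V_t$ is a supermartingale, and $E[W_t;t<\sigma]\le V_0=L$.

Since $W_t\ge1$, Lemma 5 shows that $u_t=E[U_t(W_t);t<\sigma]$ satisfies
$$u_t\le(1-\gamma)u_{t-1}+\delta L.$$
Put $W=W_n\mathbf 1\{n<\sigma\}$. Using $L\le2X$, we obtain
$$EW\le L,\qquad E\,U_n(W)\le e^{-4}+n\delta L+2n\delta X\le e^{-4}+4n\delta X.$$

Now choose
$$\nu_1=\min\{\rho_n,W\hat M_n\},\qquad \nu_1+\nu_2=\min\{\rho_n,\max(W,Z_n)\hat M_n\},$$
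and let $\nu_3$ be the remainder. Then $|\nu_3|_1\le U_n(Z_n)$, so (4) bounds $P(I=3)$. Also $\nu_1\le W\hat M_n$ and $\nu_2\le Z_n\hat M_n$. The bounds on $r$ follow as in Lemma 4. □

**Lemma 8.** *If $r_0\le R$, there is a query procedure of expected duration $O(\gamma^{-1}\log^*(1/\gamma))$ that ends with $r\le1000$ with probability at least $1/2$.*

*Proof.* Apply Lemma 7 repeatedly. Let $X$ be the current ratio, except that we set $X=\infty$ after outcome 3. Stop with success when $X\le1000$, and otherwise with failure when $X>4R$.

Consider one round from $X\in(1000,4R]$ to $X'$. As $n\le5/\gamma$,
$$P(I=3)\le n\delta X\le0.002\,\frac X{4R},\qquad P(I\ne1)\le0.03.$$

To bound the duration, let $a_0=1000$ and $a_{j+1}=\exp(a_j/20)$. Put $h(X)=\min\{j:X\le a_j\}$ and $h(\infty)=0$. If $h(X)=j\ge1$, then $L\le a_{j-1}/10$, so $P(X'\le a_{j-1})\ge0.87$. Also $E[X';X'<\infty]\le2a_j$. Therefore
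$$
\begin{aligned}
E\,h(X')-j&\le-0.87+\sum_{i\ge0}P(a_{j+i}<X'<\infty)\\
&\le-0.87+0.13+\sum_{i\ge1}\frac{2a_j}{a_{j+i}}\le-\frac12 .
\end{aligned}
$$
The expected number of rounds is at most $2h(R)$. This is $O(\log^*(1/\gamma))$ because $a_{j+2}\ge e^{a_j}$.

To bound the failure probability, put $F(X)=\min\{1,\sqrt{X/(4R)}\}$. The Cauchy–Schwarz inequality and $L\le X/100$ give
$$E\,F(X')\le\frac{\sqrt L+\sqrt{0.03X}}{\sqrt{4R}}+0.002\,\frac X{4R}\le F(X).$$
Initially $F\le1/2$, while $F=1$ on failure. Optional stopping completes the proof. □

### 5.2 Recovery from an Arbitrary Start

When the ratio exceeds $R$, the errors may erase the correct part of the belief before one round is complete. The next lemma bounds the chance of getting through this range. It is the source of the second term in (3).

**Lemma 9.** *If $r_0\le4/\gamma$, there is a query procedure of duration $O(1/\gamma)$ that ends with $r\le R$ with probability at least $\gamma R/512$.*

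*Proof.* See Appendix A. □

**Lemma 10.** *From every start, there are a query procedure and a stopping time $\tau$ with $r_\tau\le1000$ and $E\tau=O(\Theta)$.*

*Proof.* Take one step and test at level $\ell_1$. By Lemma 5 with $z=1$ and Lemma 4,
$$P(r\le4/\gamma)\ge\gamma-\delta-\gamma/4\ge\gamma/2.$$
Repeating this reaches $r\le4/\gamma$ in expected time at most $2/\gamma$.

Next apply Lemma 9, beginning again if it fails. All the bounds hold conditionally on previous attempts, so we reach $r\le R$ in expected time
$$O\big(1/(\gamma^2R)\big)=O(1/\gamma+\delta/\gamma^3).$$
Finally apply Lemma 8, again restarting on failure. The expected number of these complete attempts is at most two. □

### 5.3 Steady-State Error

Once the ratio is bounded, the following known result applies.

**Theorem 11 (Boyen and Koller, 1998, Fact 1 and Theorem 3).** *Let $\rho_n$ and $\mu_n$ be obtained by exact updates from $\rho_0$ and $\mu_0$, with observations generated from $\rho_0$ and all mixing rates at least $\gamma$. If $D(\rho_0\|\mu_0)<\infty$, then $E\,D(\rho_n\|\mu_n)\le(1-\gamma)^nD(\rho_0\|\mu_0)$, where $D$ is the KL divergence.*

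*Proof of the upper bounds in Theorems 1 and 2.* Let $T=\lceil C\Theta\rceil$ for a large absolute constant $C$. We may assume $\delta T\le10^{-14}$, since otherwise the upper bound in (3) is trivial. In particular, $\delta^2\le10^{-14}\gamma^3$.

We first show that from every start, without queries,
$$E\|\rho_T-\hat M_T\|\le1/4.\tag{5}$$
By convexity, adding queries can only increase the left side. Use those of Lemma 10. For large $C$, we have $P(\tau>T/2)\le1/12$.

Condition on $\mathcal F_\tau$ with $\tau\le T/2$, and let $\mu_t$ be the exact filter started from $\hat M_\tau$. Since $\rho_\tau\le1000\hat M_\tau$, each future observation sequence is at most $1000$ times as likely under $\rho_\tau$ as under $\hat M_\tau$. Lemma 6 therefore gives
$$E\|\mu_T-\hat M_T\|\le2000T\delta\le1/12.$$
Theorem 11 and Pinsker's inequality give
$$E\|\rho_T-\mu_T\|\le\big(\tfrac12e^{-\gamma T/2}\log1000\big)^{1/2}\le1/12$$
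for large $C$. This proves (5).

Now fix the observations up to time $s$. For a distribution $v$ of $x_s$, let $P_v(\mathbf y,x)$ be the joint law of the next $T$ observations and $x_{s+T}$. Extend this linearly to signed $v$, and define the seminorm
$$N(v)=\frac12\sum_{\mathbf y}\big|P_v(\mathbf y,\cdot)-P_v(\mathbf y)\hat M_{s+T}\big|_1 .$$
By (5), $N(\rho)\le1/4$ for every distribution $\rho$. By Lemma 6, $N(\hat M_s)\le2T\delta$. We can write $M_s-\hat M_s=\|M_s-\hat M_s\|(\rho-\rho')$ with distributions $\rho,\rho'$, so
$$N(M_s)\le2T\delta+\tfrac12\|M_s-\hat M_s\|.$$
Averaging over the past shows that $e_t=E\|M_t-\hat M_t\|$ satisfies
$$e_{s+T}\le2T\delta+e_s/2.$$
If $\hat M_0=M_0$, Lemma 6 gives $e_t\le2T\delta$ for $t<T$. Hence $e_t\le4T\delta$ for all $t$, which is the upper bound in (3). If $\delta=0$ and $\hat M_0$ is arbitrary, the same recursion gives $e_t\le2^{-\lfloor t/T\rfloor}$. □

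## 6. Chains That Attain the Bound

Our examples reset to a fixed state with probability $\gamma$ at every step, and emit a signal when they do. The difficulty comes from decoy states that imitate this signal.

### 6.1 A Common Construction

A state is a pair consisting of a *mode* and a *symbol*. The symbol is observed, and is one of *blank*, *tick* and *alarm*. The modes are $0$, $*$, and a set $\mathcal B$ of decoys with a designated entry mode. For parameters $\beta,\varepsilon\le1/16$, put $q=1-\gamma-\beta-\varepsilon\ge3/4$. Each decoy $b$ has a tick rate $\alpha_b\le1/2$. The transitions are as follows.

| Current mode | Probability | Next mode | Symbol |
|---|---|---|---|
| any | $\gamma$ | $0$ | tick |
| $*$ | $1-\gamma$ | $0$ | alarm |
| any except $*$ | $\beta$ | $*$ | blank |
| any except $*$ | $\varepsilon$ | entry decoy | alarm |
| $0$ | $q$ | $0$ | blank |
| decoy $b$ | $\alpha_b$ | a specified decoy | tick |
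| decoy $b$ | $q-\alpha_b$ | a specified decoy | blank |

We call the first transition a *reset*. It ensures a mixing rate of at least $\gamma$. The chain starts in mode $0$.

After every update, the approximation deletes mode $*$ and renormalizes. Blanks have predicted probability at least $1/4$, so this costs at most $4\beta$. When $\varepsilon>0$, every symbol has positive predicted probability, and an alarm puts all of $\hat M$ on the entry decoy.

After an alarm, at most one decoy $b$ has positive mass at a time. The odds $o=\hat M(0)/\hat M(b)$ start at zero and evolve by
$$\text{blank: }\ o\mapsto\frac{q\,o}{q-\alpha_b}\le e^{4\alpha_b}o,\qquad\quad\text{tick: }\ o\mapsto\frac{\gamma(1+o)}{\alpha_b}.\tag{6}$$

Say that the decoys *hold for time $T$* if the following is true for each $n\le T$ and all $\beta,\varepsilon\le1/16$. Start the approximation at the entry decoy, and feed it $n$ independent symbols, each a tick with probability $\gamma$ and otherwise blank. Then $\hat M_n(\mathcal B)\ge1/2$ with probability at least $3/4$.

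**Lemma 12.** *Suppose the decoys hold for time $T\ge1$. With $\beta=\min\{\delta/16,1/(4T)\}$ and sufficiently small $\varepsilon>0$,*
$$E\|M_{T+1}-\hat M_{T+1}\|\ge\beta T/8=\Omega(\min\{1,\delta T\}).$$

*Proof.* Put $t=T+1$. The true chain enters $\mathcal B$ by time $t$ with probability at most $t\varepsilon$. Thus $E\,M_t(\mathcal B)=o(1)$ as $\varepsilon\to0$.

For each $2\le s\le t$, the chain emits an alarm from mode $*$ at time $s$ with probability at least $\beta(1-\beta)(1-\gamma)-o(1)\ge0.8\beta-o(1)$. Its later symbols can be coupled to the independent ticks and blanks above, with failure probability at most $\beta T+o(1)\le1/4+o(1)$.

So, with probability at least $0.4\beta-o(1)$, the last alarm is at time $s$ and $\hat M_t(\mathcal B)\ge1/2$. These $T$ events are disjoint, and hence $E\hat M_t(\mathcal B)\ge0.2\beta T-o(1)$. □

### 6.2 The Iterated Logarithm

For an integer $k\ge1$, define $A_0=0$ and $A_{j+1}=2e^{kA_j}$. Take the largest $k$ for which $A_k\le1/(2\gamma)$. The value $k=1$ qualifies.

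We have $k\asymp\log^*(1/\gamma)$. The upper bound follows from $A_{j+1}\ge e^{A_j}$. For the lower bound, $2e^{kx}\le\exp(e^x)$ when $x\ge k$, so $\log^*A_k\le2k+\log^*k\le3k$ for every $k$. Apply this to $k+1$, which does not qualify.

Use decoys $b_0,\dots,b_k$, with entry mode $b_k$ and tick rates $\alpha_{b_j}=\gamma A_j$. A blank leaves the decoy unchanged, and a tick moves $b_j$ to $b_{j-1}$. Put $T=\lfloor k/(4\gamma)\rfloor$.

With probability at least $3/4$ there are fewer than $k$ ticks in $T$ steps. On that event, $o\le1$ throughout. Indeed, $o=0$ while the decoy is $b_k$. If $o\le1$ before it moves to $b_j$, then (6) gives $o\le2/A_{j+1}$ on entry. The subsequent blanks multiply $o$ by at most
$$e^{4\gamma A_jT}\le e^{kA_j}=A_{j+1}/2.$$
The decoys therefore hold for time $T$, and Lemma 12 gives
$$\Delta(\delta,\gamma)=\Omega\big(\min\{1,(\delta/\gamma)\log^*(1/\gamma)\}\big).\tag{7}$$
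This example has only $O(\log^*(1/\gamma))$ states, and its only approximation is to prune one unlikely state.

For the lower bound in Theorem 2, set $\beta=\varepsilon=0$ and start an exact filter at $b_k$. The true mode is always $0$, so the expected error at time $T$ is at least $\frac34\cdot\frac12=\frac38$. This completes the proof of Theorem 2. □

### 6.3 The Quadratic Term

If $\delta<40\gamma^2$ or $\delta>\gamma$, then (7) already gives the lower bound in (3). Otherwise, let $m=\lceil4\gamma/\delta\rceil\le5\gamma/\delta$.

Use decoys $b_0,\dots,b_m$ with entry mode $b_0$. Mode $b_0$ has tick rate $1/2$, and its tick leads to $b_m$. The other decoys have tick rate zero. A blank moves $b_i$ to $b_{\max\{i-1,0\}}$.

After deleting $*$, the approximation now also transfers mass $\min\{\delta/2,\hat M(0)\}$ from mode $0$ to the current decoy, if there is one. The total error is at most $4\beta+\delta/2\le\delta$, and the proof of Lemma 12 is unaffected.

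A tick received when all the mass is on $b_0$ gives mode $0$ mass at most $2\gamma$. During the next $m$ blanks, the updates (6) leave this mass unchanged, while the transfers remove it completely. Thus $\hat M(0)\le2\gamma$ as long as consecutive ticks are more than $m$ steps apart.

The probability of a closer pair within $T$ steps is at most $Tm\gamma^2$. Hence the decoys hold for time
$$T=\left\lfloor\frac1{4m\gamma^2}\right\rfloor\ge\frac{\delta}{40\gamma^3}.$$
Lemma 12 gives $\Delta=\Omega(\min\{1,\delta^2/\gamma^3\})$. Together with (7), this completes the proof of Theorem 1. □

## 7. Trees

When messages are multiplied, mixing rates alone give no guarantee. Consider a root with two children, no observations, uniform marginals on $k$ states, and $\psi(a,b)=\gamma+(1-\gamma)k\mathbf 1\{a=b\}$ with $\gamma<1$. Mix each child's belief with a point mass at state 1, of weight $\delta$. Each message is then at least $(1-\gamma)k\delta$ at that state and at most $1$ elsewhere. As $k\to\infty$, the root error tends to one. This is why Theorem 3(a) assumes a bound on the potentials.

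### 7.1 Stability Below One Half

The factor two in the following proof is the one found for a single Bayes update by McDonald and Yüksel (2020).

*Proof of Theorem 3(a).* Suppose every child of $v$ has expected error at most $a$. Write $p(x)=p(x_v=x)$ and $\epsilon_u(x)=E|\hat m_u(x)-m_u(x)|$. The bound $0\le\psi\le\Psi$ and Dobrushin's inequality give
$$\epsilon_u(x)\le\Psi a,\qquad\sum_xp(x)\epsilon_u(x)\le2(1-\gamma_u)a.$$

Let $f$ and $\hat f$ be the exact and approximate unnormalized products in (1). The probability of $\mathbf y_v$ is $|f|_1\prod_up(\mathbf y_u)$. The total variation distance between the normalized products is at most $|f-\hat f|_1/|f|_1$, a bound that also covers an arbitrary output when $\hat f=0$.

Sum over $y_v$, and then over the $\mathbf y_u$ under the product of their marginals. Since $Em_u(x)=1$ and
$$\Big|\prod_u\hat m_u-\prod_um_u\Big|\le\prod_u(m_u+|\hat m_u-m_u|)-\prod_um_u,$$
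we obtain
$$E\|M_v-\hat M_v\|\le\delta+\sum_xp(x)\Big(\prod_u(1+\epsilon_u(x))-1\Big)\le\delta+2\lambda a\,e^{d\Psi a}.$$
Take $a=2\delta/(1-2\lambda)$. The right side is at most $a$ whenever $\delta\le\delta_0(\lambda,d,\Psi)$, so induction from the leaves proves the claim for such $\delta$. For larger $\delta$, the error is at most $1\le\delta/\delta_0$. □

### 7.2 Instability Above One Half

We now construct a model that nearly attains this factor two at every level.

*Proof of Theorem 3(b).* Let $x_v=(\xi_v,\zeta_v)\in\{\pm1\}^2$. Under the single-node marginal, $\xi_v$ is uniform and independent of $\zeta_v$, and $P(\zeta_v=1)=\varepsilon<1/2$. Set
$$y_v=\xi_v\zeta_v,\qquad\psi_{uv}=1+\theta\,\xi_u\xi_v\mathbf 1\{\zeta_v=1\},\qquad\theta=\frac\lambda{\varepsilon d}.$$
The potential averages to one in either argument, so it defines a model with these marginals. Direct calculation gives $1-\gamma_u=\theta\varepsilon=\lambda/d$. Choose $\varepsilon$ small, and then $d$ large, so that $\theta\le1/2$ and
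$$\kappa=2\lambda(1-\varepsilon)^2\exp(-2\theta-\theta\sqrt d-d\theta^2)>1.$$

Given $y_v$, only two states are possible, so a belief is determined by its mean $s_v$ of $\xi_v$. Equation (1) becomes
$$s_v=y_v(2\pi-1),\qquad\frac\pi{1-\pi}=\frac{\varepsilon}{1-\varepsilon}e^h,\qquad h=\sum_u\log(1+\theta y_vs_u).$$
Since $|\frac{d}{dh}\log(\pi(1-\pi))|\le1$,
$$\frac{\partial s_v}{\partial s_u}=\frac{2\pi(1-\pi)\theta}{1+\theta y_vs_u}\ge2\varepsilon(1-\varepsilon)\theta\,e^{-|h|-\theta}>0.\tag{8}$$

At each leaf, increase $s_v=\pm(1-2\varepsilon)$ by $\min\{\delta,\varepsilon\}$, and make no other errors. By (8), $\eta_v=\hat s_v-s_v\ge0$ everywhere. The belief error is $\eta_v/2$. Let $a_n=E\eta_v$ at height $n$, so that $a_0>0$ and $a_n\le2$.

On the segment between the exact and approximate inputs to $v$, for each child $u$,
$$|h|\le H_u:=\theta+d\theta^2+\theta\Big|\sum_{w\ne u}s_w\Big|+\theta\sum_{w\ne u}\eta_w.$$
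Integrating (8) along this segment gives
$$\eta_v\ge2\varepsilon(1-\varepsilon)\theta\sum_u\eta_ue^{-H_u-\theta}.$$

Condition on $\zeta_v=-1$, which has probability $1-\varepsilon$. The child subtrees are then independent and have their unconditional laws. In particular, $\eta_u$ is independent of $H_u$. Since $Es_w=0$, we also have $E|\sum_{w\ne u}s_w|\le\sqrt d$. Jensen's inequality now yields
$$a_{n+1}\ge\kappa\,a_n\,e^{-\lambda a_n/\varepsilon}.$$

Let $a_*=\varepsilon\log\kappa/(2\lambda)$. If $a_n\le a_*$, then $a_{n+1}\ge\sqrt\kappa\,a_n$. If $a_n>a_*$, then $a_{n+1}\ge a_*e^{-2\lambda/\varepsilon}$. Thus $a_n\ge a_*e^{-2\lambda/\varepsilon}$ for all large $n$, and this bound does not depend on $\delta$. □

The leaf errors in this example also tend to zero with $\delta$ in KL divergence and in log dynamic range. By Pinsker's inequality, the expected KL error at the root stays bounded below. So for $1/2<\lambda<1$, Approximation 23 cannot be made into a general bound by changing its constant.

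## 8. Conclusions and Future Directions

On a finite-state chain with data drawn from the model, any positive mixing rate controls the expected effect of total variation errors uniformly in time. Equation (3) gives the best possible bound up to a constant. On trees with bounded degrees and potentials, the stability threshold valid across all degrees is $\lambda=1/2$.

We have not settled the boundary case $\lambda=1/2$ or the best threshold at a fixed degree. Our upper bounds also do not cover graphs with cycles, where observations repeat in the computation tree. Finally, the quadratic term in (3) comes from errors that repeatedly suppress the correct state. It would be useful to know whether unbiased random approximations avoid it.

## Appendix A. Proof of Lemma 9

There is nothing to prove if $R=4/\gamma$. Otherwise $R=10^{-4}\gamma/\delta$, and the assumption $\delta^2\le10^{-14}\gamma^3$ gives $\gamma R^2\ge10^6$. Put
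$$X_j=8^jR,\qquad n_j=\lceil8^{-j}/\gamma\rceil.$$
Let $J$ be least with $X_J\ge4/\gamma$, so that $X_J\le32/\gamma$.

We prove the following by induction on $j\le J$: from $r_0\le X_j$, one can reach $r\le R$ within $n_1+\dots+n_j$ steps with probability at least $8^{-j}/16$. This suffices, because $\sum_{j\le J}n_j=O(1/\gamma)$ and $8^{-J}\ge\gamma R/32$.

The case $j=0$ is immediate. For $j\ge1$, write $n=n_j$ and $Z_t=X_j\ell_1\cdots\ell_t$. Note that
$$n\delta X_j\le10^{-4}+32\delta/\gamma\le1/8.$$
Let $\sigma$ be the first time that $Z_t\le X_j/32$. The start determines which of the following two cases holds.

*Case 1: $P(\sigma\le n)\ge1/2$.* At time $\min\{\sigma,n\}$, test at level $Z_\sigma$ if $\sigma\le n$, and at level zero otherwise. By (4), the expected excess is at most $1/2+1/8$. The level is at most $X_j/32$, so Lemma 4 gives
$$P(r\le X_j/8)\ge1-\tfrac58-\tfrac14=\tfrac18.$$
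On this event, apply the induction hypothesis.

*Case 2: $P(\sigma>n)>1/2$.* Use the levels $z_t=32Z_t/X_j$. For each $t\le n$, we have $Ez_t\le32$ and $P(z_t\ge1)\ge1/2$. Put $G_t=1-E\,U_t(z_t)$. Since $U_t\le1$,
$$E[U_t(z_t);z_t\ge1]\ge\tfrac12-G_t.$$
Lemma 5 therefore gives
$$G_t\ge G_{t-1}+\gamma(\tfrac12-G_{t-1})-32\delta\ge(1-\gamma)G_{t-1}+\gamma/4.$$
Hence $G_n\ge(1-e^{-\gamma n})/4\ge8^{-j}/8$. Test at time $n$ and level $z_n$. By Lemma 4,
$$P(r\le R)\ge\frac{8^{-j}}8-\frac{32}R\ge\frac{8^{-j}}{16},$$
where the last inequality uses $8^{-j}\ge\gamma R/32$ and $\gamma R^2\ge10^6$. □
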